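# Variational autoencoders on compact manifolds: immersion dimension and fractional rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a variational autoencoder (VAE) with decoder variance $\epsilon^2$ is fit to data on an $m$-dimensional manifold in $\mathbb R^d$. Following Dai and Wipf (2019), one expects the optimal loss to behave like $(d-m)\log\epsilon$ and exactly $m$ encoder variances to vanish. Koehler, Mehta, Zhou and Risteski (2022) saw more than $m$ vanish in experiments on spheres. We show that topology forces this, and we determine what the optimum measures instead. For networks with bounded first and second derivatives, we compute the optimal loss up to an additive constant on every compact manifold. The intrinsic dimension is replaced by the *immersion dimension*, and a related embedding dimension counts the vanishing variances. For networks that are only Lipschitz, the answer is fractional. It is $m+2/3$ for spheres and for all closed manifolds of dimension at most three. Stiefel–Whitney classes increase it, up to a worst case of $m+2\log m+O(1)$ that we determine exactly. Finally, no training procedure with bounded networks and vanishing reconstruction error recovers the support of a closed manifold.

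## 1 Introduction

A VAE is usually given more latent coordinates than its data need, and it switches off the surplus during training. Dai and Wipf (2019) argued that on manifold data the number of surviving coordinates is the intrinsic dimension, and that the generator finds the right support. Zheng et al. (2022) proved the dimension count at global minima for manifolds diffeomorphic to Euclidean space.

Koehler et al. (2022) showed that the loss can also diverge to $-\infty$ along generators of too large a dimension. In the linear case they identified an implicit bias of gradient flow against these solutions. On spheres, however, their trained models kept too many coordinates and produced samples off the manifold. Their landscape results concern whether the loss diverges and not how fast, so they do not say which solutions the loss prefers.

We compute the rate of divergence for networks of bounded regularity, and deduce the structure of the optima.

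- For **smooth** networks, we solve the problem on every compact manifold. The rate is the least dimension of a Euclidean space in which the manifold immerses. The number of vanishing variances equals $m$ if and only if the manifold embeds in $\mathbb R^m$.
- For **Lipschitz** networks, the extra variances vanish at fractional powers of $\epsilon$. We give bounds for all closed manifolds. They agree on a large class, which contains the best and the worst manifold of each dimension.
- For **any training procedure** that keeps the networks bounded and drives the loss to $-\infty$ on a closed manifold, the limiting generator has a higher-dimensional support. This proves the phenomenon that Koehler et al. observed on spheres.

**Organization:** Section 3 describes the results informally. Section 4 contains the landscape theorems and Section 5 the theorem on training. Section 6 compares them with published experiments.

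## 2 Setup

**Data distribution:** Let $M\subset\mathbb R^d$ be a compact connected smooth submanifold of dimension $m\ge1$, possibly with boundary. It is *closed* if it has no boundary. The data distribution $p^*$ has a density on $M$ bounded above and below by positive constants. In particular, a ball of radius $\tau\le1$ centered on $M$ has probability comparable to $\tau^m$.

**Parameterization of the trained model:** Fix a latent dimension $r\ge2m+1$. The prior is $N(0,I_r)$, the decoder is $N(f(z),\epsilon^2I_d)$, and the encoder is $N(g(x),\operatorname{diag}\sigma(x)^2)$. Let $x\sim p^*$ and $\xi\sim N(0,I_r)$ be independent. Up to a constant, the negative evidence lower bound is

$$
L=\frac{R}{2\epsilon^2}+d\log\epsilon+\mathbb E\Big[\tfrac12\|g(x)\|^2+\sum_{i=1}^r\psi(\sigma_i(x))\Big],\tag{1}
$$

where $R=\mathbb E\|x-f(g(x)+\sigma(x)\odot\xi)\|^2$ is the reconstruction error and $\psi(s)=s^2/2-\log s$. Note that $\psi(s)\ge|\log s|$.

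For $\Lambda\ge2$ we consider two classes of VAEs.

- In the *Lipschitz class* $\mathcal L_\Lambda$, the maps $f,g$ are $\Lambda$-Lipschitz, and $0<\sigma_i(x)\le\Lambda\sigma_i(y)$ for all $i$ and all $x,y\in M$.
- In the *smooth class* $\mathcal S_\Lambda\subset\mathcal L_\Lambda$, the derivatives of $f,g$ also exist and are $\Lambda$-Lipschitz.

The condition on $\sigma$ holds for the input-independent variances of Koehler et al. It also holds, with a suitable $\Lambda$, when $\log\sigma$ is the output of a Lipschitz network with a free output bias. A fixed ReLU architecture with bounded weights lies in some $\mathcal L_\Lambda$. With tanh or softplus activations it lies in some $\mathcal S_\Lambda$.

Put $s_i=\inf_M\sigma_i$ and order the coordinates so that $s_1\le\dots\le s_r$. A VAE is *$K$-optimal* if its loss is within $K$ of the infimum over its class at the same $\epsilon$. A class has *rate* $\kappa$ if this infimum is $(d-\kappa+o(1))\log\epsilon$ as $\epsilon\to0$.

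**Topological invariants:** An immersion is a smooth map with injective derivative at every point, and an embedding of $M$ is an injective immersion. Define

$$
\begin{aligned}
\iota&=\min\{n: M\text{ immerses in }\mathbb R^n\},\\
\nu&=\min\{n\ge\iota: M\text{ has an embedding in }\mathbb R^n\text{ whose first }\iota\text{ coordinates form an immersion}\}.
\end{aligned}
$$

Whitney's theorems give $m\le\iota\le2m$ and $\nu\le2m+1$. For the latter, pad an immersion with zeros and perturb it to an embedding. If $M$ is closed, then $\iota\ge m+1$.

The dual Stiefel–Whitney classes $\bar w_\ell\in H^\ell(M;\mathbb Z_2)$ are the components of the inverse of the total Stiefel–Whitney class of $TM$. They vanish for $\ell>\iota-m$ (Milnor and Stasheff, 1974, §4). We call a closed manifold *tight* if $\bar w_\ell\ne0$ for all $2\le\ell\le\iota-m$. This condition is vacuous when $\iota=m+1$.

## 3 Our Results

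**Smooth VAEs: the loss measures the immersion dimension.** In this class we obtain a complete answer.

**Theorem 1** (Informal version of Theorem 3). *For every $M$, the optimal loss in the smooth class is*

$$
(d-\iota)\log\epsilon+\frac{\nu-\iota}{2}\log\log\frac1\epsilon+O(1).
$$

*At a near-optimum, $\iota$ encoder standard deviations have order $\epsilon$, another $\nu-\iota$ have order $(\log 1/\epsilon)^{-1/2}$, and the rest have order one.*

The first group of coordinates distinguishes nearby points. The second tells the decoder which sheet to use where the immersion crosses itself. That choice is discrete, so it tolerates much more noise.

**Lipschitz VAEs: the rate is fractional.** A network with corners can do better. Replace a sphere by two cones glued along their rims. Use $m$ precise coordinates for the projection to the base, and one coordinate with noise $s$ to choose the cone. Mistakes occur in a band of probability about $s$ around the rim, and have size about $s$. They add $s^3$ to the reconstruction error, so $s=\epsilon^{2/3}$ suffices. We prove that no Lipschitz encoder and decoder can improve this exponent, and that further obstructions produce further exponents.

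**Theorem 2** (Informal version of Theorem 4). *On a tight manifold, the rate of the Lipschitz class is*

$$
m+\frac23+\frac24+\dots+\frac{2}{\iota-m+2}.
$$

*At a near-optimum, the extra standard deviations are $\epsilon^{2/3},\epsilon^{2/4},\dots$ up to logarithmic factors. On every closed manifold this sum is an upper bound, and the nonzero classes $\bar w_\ell$ give a lower bound of at least $m+2/3$.*

The lower bound is quantitative in $\Lambda$. Within $\mathcal L_\Lambda$, reaching the rate $m$ on a closed manifold requires $\Lambda$ to grow at least like a power of $1/\epsilon$.

Here are some examples, justified in Section 4.3. We write $H_n$ for the $n$th harmonic number.

| Manifold | Dimension | Smooth rate $\iota$ | Vanishing variances $\nu$ (smooth) | Lipschitz rate |
|---|---|---|---|---|
| Sphere or torus | $m$ | $m+1$ | $m+1$ | $m+2/3$ |
| Klein bottle | $2$ | $3$ | $4$ | $8/3$ |
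| $SO(3)$ | $3$ | $4$ | $5$ | $11/3$ |
| $\mathbb{RP}^m$, $m=2,4,8,\dots$ | $m$ | $2m-1$ | $2m$ or $2m+1$ | $m+2H_{m+1}-3$ |

**Training: no implicit bias recovers a closed manifold.** Theorem 5 assumes no optimality and lets the variances depend on the input in any bounded measurable way. If the reconstruction error tends to zero, then at least $m+1$ variances vanish at most inputs. The limiting generator also puts positive mass outside every $m$-dimensional submanifold.

**What remains open.** We do not determine the Lipschitz rate of manifolds that are not tight. We also do not prove that gradient descent reaches the optima in Theorems 1 and 2.

### 3.1 Related work

**VAEs on manifold data.** The closest results are those of Dai and Wipf (2019), Koehler et al. (2022) and Zheng et al. (2022). Lu et al. (2025) treat unions of manifolds, each diffeomorphic to Euclidean space, for a modified VAE. The idea of finding the active coordinates from the coefficient of $\log\epsilon$ comes from Dai and Wipf and from Zheng et al. The case $\iota=\nu=m$ of Theorem 1 agrees with their conclusion.

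**Topological obstructions.** It is well known that exact continuous autoencoding requires an embedding; see Davidson et al. (2018), de Haan and Falorsi (2018) and Batson et al. (2021). Cornish et al. (2020) show that a topological mismatch forces the bi-Lipschitz constants of normalizing flows to diverge. Theorem 5 is in this spirit. Kvalheim and Sontag (2024) show that unconstrained autoencoders avoid the obstruction by giving up a set of small measure. These works do not determine how precisely each extra coordinate must be encoded, which is what the VAE loss charges for.

**Tools.** Obstructing immersions through odd maps on the tangent sphere bundle is classical; see Haefliger and Hirsch (1962). Moving a cycle at random to avoid a small set is a standard device of geometric measure theory. We combine them to handle maps that are injective only at one scale and only on most of $M$.

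## 4 VAE Landscape Analysis

**Preliminaries and notation.** Positive constants $c,C$ may change between lines. They depend on $M,p^*,r$, and also on $\Lambda$ and $K$ in statements where these are fixed. We write $\asymp$ for equality up to such factors, and $g_{\le n}$ for the first $n$ coordinates of $g$.

For a VAE in $\mathcal L_\Lambda$, define the errors at the constant noise level $s=(s_1,\dots,s_r)$ by

$$
e(x)^2=\mathbb E_\xi\|x-f(g(x)+s\odot\xi)\|^2,\qquad \rho^2=\mathbb E\,e(x)^2.
$$

Since the noise has full support, $\rho>0$.

**Lemma 1** (Reduction to constant variances). *Every VAE in $\mathcal L_\Lambda$ satisfies*

$$
L\ge d\log\epsilon+\frac{\rho^2}{2\Lambda^r\epsilon^2}+\sum_i\psi(s_i)-r\log\Lambda.\tag{2}
$$

*If $e(y)\ge\lambda$ with $0<\lambda\le1$, then the ball of radius $\lambda/(4\Lambda^2)$ around $y$ contributes at least $c\Lambda^{-2m}\lambda^{m+2}$ to $\rho^2$.*

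*Proof.* We have $s_i\le\sigma_i(x)\le\Lambda s_i$. Hence the density of $N(0,s_i^2)$ is at most $\Lambda$ times that of $N(0,\sigma_i(x)^2)$, which gives $\rho^2\le\Lambda^rR$. Also $\psi(\sigma_i(x))\ge\psi(s_i)-\log\Lambda$. This proves (2). By Minkowski's inequality, $e$ is $2\Lambda^2$-Lipschitz, so $e\ge\lambda/2$ on the stated ball. ∎

Our lower bounds rest on the next inequality. It says that at distances below $s_{n+1}$, only the first $n$ coordinates can separate well-reconstructed points.

**Lemma 2** (Two-point inequality). *For $0\le n<r$ and $x,y\in M$,*

$$
\|x-y\|\le\Lambda\|g_{\le n}(x)-g_{\le n}(y)\|+e(x)+e(y)\exp\Big(\frac{\Lambda^2\|x-y\|^2}{2s_{n+1}^2}\Big).\tag{3}
$$

*Proof.* The map $F(z)=\mathbb E f(z+s\odot\xi)$ is $\Lambda$-Lipschitz, and $\|x-F(g(x))\|\le e(x)$. Put $w=(g_{\le n}(y),g_{>n}(x))$. Then $\|F(g(x))-F(w)\|$ is at most the first term on the right of (3).

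Let $S=\operatorname{diag}(s)$. The likelihood ratio of $N(w,S^2)$ with respect to $N(g(y),S^2)$ has second moment $\exp\|S^{-1}(w-g(y))\|^2$. By Cauchy–Schwarz,

$$
\|F(w)-y\|\le e(y)\exp\big(\tfrac12\|S^{-1}(w-g(y))\|^2\big).
$$

Finally, $\|S^{-1}(w-g(y))\|\le\Lambda\|x-y\|/s_{n+1}$. ∎

Two elementary lemmas convert between noise levels and loss. Their proofs are in Appendix A.

**Lemma 3** (From noise levels to loss). *Fix $\Lambda$ and $A\ge1$. Let each of $b_1(u),\dots,b_r(u)$ be either a power $u^a$ with $0\le a\le1$ or the function $(\log1/u)^{-1/2}$. Suppose a VAE in $\mathcal L_\Lambda$ has $\rho,\epsilon\le1/2$ and $\min(s_i,1)\le Ab_i(\rho)$ for all $i$. Then, with $C$ depending also on $A$,*

$$
L\ge d\log\epsilon+\sum_i\log\frac1{b_i(\epsilon)}+\sum_i\Big|\log\frac{s_i}{b_i(\epsilon)}\Big|-C.
$$

**Lemma 4** (Decoders that are constant on boxes). *Fix Lipschitz maps $f,g$ and measurable $\beta_i:M\to[0,\infty]$. Suppose $f(g(x)+w)=x$ whenever $|w_i|\le\beta_i(x)$ for all $i$. For each $i$, choose a constant standard deviation by any applicable rule:*

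1. *$s_i=\epsilon$;*
2. *$s_i=\epsilon^{2/(2+j)}$, if $\Pr(\beta_i(x)<u)\le Cu^j$ for all $u>0$;*
3. *$s_i=\eta/\sqrt{8\log(1/\epsilon)}$, if $\beta_i\ge\eta>0$;*
4. *$s_i=1$, if $\beta_i=\infty$.*

*Then $L=d\log\epsilon+\sum_i\log(1/s_i)+O(1)$ as $\epsilon\to0$.*

### 4.1 Smooth VAE

**Theorem 3.** *For every $M$ there is $\Lambda_0$ such that, for each fixed $\Lambda\ge\Lambda_0$, as $\epsilon\to0$,*

$$
\inf_{\mathcal S_\Lambda}L=(d-\iota)\log\epsilon+\frac{\nu-\iota}{2}\log\log\frac1\epsilon+O(1).\tag{4}
$$

*For each fixed $K$ and all small $\epsilon$, every $K$-optimal VAE satisfies, uniformly in $x\in M$,*

$$
\sigma_i(x)\asymp\begin{cases}\epsilon,&i\le\iota,\\(\log1/\epsilon)^{-1/2},&\iota<i\le\nu,\\1,&i>\nu.\end{cases}
$$

The lower bound comes from the following constraints, which do not require optimality.

**Lemma 5.** *Fix $\Lambda$. There are $A,\rho_0>0$ such that every VAE in $\mathcal S_\Lambda$ with $\rho\le\rho_0$ satisfies:*

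1. *$s_\iota\le A\rho$;*
2. *if $s_{\iota+1}\ge\sqrt\rho$, then $s_\nu\le A(\log1/\rho)^{-1/2}$.*

*Proof.* Consider a sequence in $\mathcal S_\Lambda$ with $\rho\to0$, suppressing its index. Fix $x_0\in M$. By Arzelà–Ascoli, we may assume that $g-g(x_0)$ converges in $C^1(M)$ to a map $G$. We prove two claims.

*Claim A: if $s_{n+1}/\rho\to\infty$, then $G_{\le n}$ is a $C^1$ immersion.*

Let $\varphi$ parameterize a neighborhood of an interior point $\varphi(0)$. Fix $v\in\mathbb R^m$ and a small $\delta>0$. Put $\tau=\min(s_{n+1},\sqrt\rho)$, so that $\tau\to0$ and $\rho=o(\tau)$.

If $a$ is uniform in the ball of radius $\delta$, then $\varphi(a)$ and $\varphi(a+\tau v)$ have densities at most $C_\delta$ with respect to $p^*$. So for some $a$ in this ball, both points have $e\le C_\delta\rho=o(\tau)$. Apply (3) to these two points. The exponential factor is bounded because $\tau\le s_{n+1}$. Divide by $\tau$, pass to the limit along a subsequence on which $a$ converges, and then let $\delta\to0$. We obtain

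$$
\|D\varphi(0)v\|\le\Lambda\|D(G_{\le n}\circ\varphi)(0)v\|.
$$

This uniform bound on the derivative extends to the boundary by continuity.

*Claim B: if $s_{n+1}^2\log(1/\rho)\to\infty$, then $G_{\le n}$ is a $C^1$ embedding.*

Lemma 1 gives $\max_M e\le C\rho^{2/(m+2)}$ for small $\rho$. The exponential factor in (3) is at most $\rho^{-o(1)}$, uniformly in $x,y$. In the limit, $\|x-y\|\le\Lambda\|G_{\le n}(x)-G_{\le n}(y)\|$ for all $x,y\in M$.

Immersions and embeddings of a compact manifold are open in the $C^1$ topology. Thus allowing $C^1$ maps does not change $\iota$ or $\nu$.

If assertion 1 fails for all $A,\rho_0$, there is a sequence with $\rho\to0$ and $s_\iota/\rho\to\infty$. Claim A then immerses $M$ in $\mathbb R^{\iota-1}$, a contradiction. If assertion 2 fails, the two claims give a map $G$ for which $G_{\le\iota}$ is an immersion and $G_{\le\nu-1}$ is an embedding. The latter forces $\nu-1\ge\iota$, and this contradicts the minimality of $\nu$. ∎

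*Proof of Theorem 3.* **Upper bound.** Choose an embedding $G:M\to\mathbb R^\nu$ such that $G_{\le\iota}$ is an immersion. If $M$ has boundary, extend $M$ and $G$ slightly past it. The spaces

$$
E_x=\big(DG_{\le\iota}(T_xM)\big)^\perp\times\mathbb R^{\nu-\iota}
$$

form a smooth bundle complementary to $DG(T_xM)$. By the tubular neighborhood theorem, $(x,w)\mapsto G(x)+w$ maps a neighborhood of its zero section diffeomorphically onto an open set. Invert this map, project to $x$, and multiply by a cutoff. This gives a smooth compactly supported $f:\mathbb R^\nu\to\mathbb R^d$ and an $\eta>0$ with

$$
f(G(x)+w)=x\qquad(x\in M,\ w\in E_x,\ \|w\|_\infty\le\eta).
$$

Let $f$ ignore the last $r-\nu$ latent coordinates, and let $g$ be a smooth compactly supported extension of $(G,0)$. These maps do not depend on $\epsilon$, and they determine $\Lambda_0$. Apply Lemma 4 with $\beta_i=0$ for $i\le\iota$, $\beta_i=\eta$ for $\iota<i\le\nu$, and $\beta_i=\infty$ otherwise. This proves the upper bound in (4).

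**Lower bound and structure.** Take a $K$-optimal VAE. The upper bound and (2) give $\rho^2\le C\epsilon^2\log(1/\epsilon)$, so Lemma 5 applies for small $\epsilon$.

First use Lemma 3 with $b_i(u)=u$ for $i\le\iota$ and $b_i=1$ otherwise. Comparison with the upper bound gives $|\log s_{\iota+1}|\le C\log\log(1/\epsilon)$. Hence $s_{\iota+1}\ge\sqrt\rho$ for small $\epsilon$.

By assertion 2 of Lemma 5, we can now use Lemma 3 again, with $b_i(u)=(\log1/u)^{-1/2}$ for $\iota<i\le\nu$. This gives

$$
L\ge(d-\iota)\log\epsilon+\frac{\nu-\iota}2\log\log\frac1\epsilon+\sum_i\Big|\log\frac{s_i}{b_i(\epsilon)}\Big|-C.
$$

Taking $K=1$ proves (4). For any fixed $K$ the last sum is bounded, and $\sigma_i(x)\asymp s_i$ finishes the proof. ∎

### 4.2 Lipschitz VAE

Let $M$ be closed. Define $k_0=0$, $k_1=1$, and

$$
k_j=\min\{\ell\ge j:\bar w_\ell\ne0\}\qquad(j\ge2),
$$

with $\min\emptyset=\infty$. Put $a_i=1$ for $i\le m$ and $a_{m+j}=2/(2+k_j)$, where $2/\infty=0$. Set

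$$
\underline\kappa=\sum_{i=1}^ra_i,\qquad\overline\kappa=m+\sum_{j=1}^{\iota-m}\frac2{2+j}.
$$

Then $m+2/3\le\underline\kappa\le\overline\kappa$, and $\underline\kappa=\overline\kappa$ when $M$ is tight.

**Theorem 4.** *Let $M$ be closed. There are $C,\Lambda_0$, depending only on $M,p^*,r$, such that the following hold.*

1. *For all $\Lambda\ge2$ and $\epsilon>0$,*
$$\inf_{\mathcal L_\Lambda}L\ge(d-\underline\kappa)\log\epsilon-C\log\Lambda.$$
2. *For $\Lambda\ge\Lambda_0$ and small $\epsilon$,*
$$\inf_{\mathcal L_\Lambda}L\le(d-\overline\kappa)\log\epsilon+\frac{\nu-\iota}2\log\log\frac1\epsilon+C.$$
3. *Suppose $M$ is tight, and fix $\Lambda\ge\Lambda_0$ and $K$. For small $\epsilon$, every $K$-optimal VAE has $s_i=\epsilon^{a_i}(\log1/\epsilon)^{O(1)}$ for all $i$.*
4. *If moreover $M$ embeds in $\mathbb R^{m+1}$, the optimal loss is $(d-m-\frac23)\log\epsilon+O(1)$, and every $K$-optimal VAE has*
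$$s_1,\dots,s_m\asymp\epsilon,\qquad s_{m+1}\asymp\epsilon^{2/3},\qquad s_{m+2},\dots,s_r\asymp1.$$

**Analysis of the lower bound.** Derivatives need not converge in this class. Instead we work at a single scale and count the places where reconstruction must fail.

**Lemma 6** (Required precision). *If $k_j<\infty$, then every VAE in $\mathcal L_\Lambda$ satisfies*

$$
\min(s_{m+j},1)\le\Lambda^C\rho^{2/(2+k_j)},
$$

*where $C$ does not depend on $\Lambda$.*

*Proof.* No constant in this proof depends on $\Lambda$. Let $\exp_x$ be the Riemannian exponential map of $M$. Choose $\tau_0\le1$ so that $\|\exp_xv-\exp_xv'\|\ge\frac12\|v-v'\|$ for all $x$ and all $\|v\|,\|v'\|\le\tau_0$. We always have $\|\exp_xv-x\|\le\|v\|$. Put

$$
n=m+j-1,\qquad h=g_{\le n},\qquad\tau=\tau_0\min(s_{n+1},1)/\Lambda.
$$

If $\|y-y'\|\le\tau$ and $e(y),e(y')<\tau/48$, then (3) gives

$$
\|y-y'\|\le\Lambda\|h(y)-h(y')\|+\tau/16.\tag{5}
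$$

Call $x\in M$ *good* if $e(y)<\tau/48$ for all $y\in M$ with $\|y-x\|\le\tau$, and *bad* otherwise. The good set $U$ is open. For $x\in U$, $v\in T_xM$ with $\|v\|=\tau/4$, and $\lambda\in[0,1]$, the points $\exp_xv$ and $\exp_x(-\lambda v)$ are between $\tau/8$ and $\tau/2$ apart. So (5) gives

$$
\|h(\exp_xv)-h(\exp_x(-\lambda v))\|\ge\frac{\tau}{16\Lambda}.\tag{6}
$$

Take a maximal family of bad points with mutual distances greater than $3\tau$, and let $N$ be its size. The closed balls of radius $3\tau$ around them cover the bad set. Each of the $N$ points is within $\tau$ of a point where $e\ge\tau/48$, and these new points are more than $\tau$ apart. By Lemma 1, $\rho^2\ge c\Lambda^{-2m}N\tau^{m+2}$. It therefore suffices to prove

$$
N\ge c\Lambda^{-2m-2}\,\tau^{k_j-m}.\tag{7}
$$

*Case $j=0$.* At a good point, (6) with $\lambda=1$ gives a nowhere zero odd map $S^{m-1}\to\mathbb R^{m-1}$. The Borsuk–Ulam theorem forbids this. So all points are bad, and $N\ge c\tau^{-m}$.

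*Case $j=1$.* Here $h$ takes values in $\mathbb R^m$. We lift straight lines through $h$, one step at a time, until they reach the bad set.

Fix $u\in\mathbb R^m$ with $\|u\|=\tau/(32\Lambda)$, and let $x$ be good. On the ball $\|v\|\le\tau/4$ in $T_xM$, the map $v\mapsto h(\exp_xv)-h(x)$ is homotopic to an odd map through the maps in (6). These have norm greater than $\|u\|$ on the boundary. By Borsuk's odd mapping theorem, the degree of our map over $0$, and hence over $u$, is odd. Thus there is $x'\in M$ with

$$
\|x'-x\|\le\tau/4,\qquad h(x')=h(x)+u.
$$

Starting at any $x_0$, repeat this step until the first bad point $x_T$. Since $h(M)$ has diameter at most $C\Lambda$, this happens with $T\le C\Lambda^2/\tau$.

Start such chains at $c\tau^{-m}$ or more points with mutual distances greater than $\tau$. At least $c\Lambda^{-2}\tau^{1-m}$ of them have the same length $T$. We claim that the endpoints of any two of these chains $(x_i),(y_i)$ are more than $\tau/(4\Lambda^2)$ apart. Otherwise, for every $i\le T$,

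$$
\|h(x_i)-h(y_i)\|=\|h(x_T)-h(y_T)\|\le\tau/(4\Lambda).
$$

If $\|x_{i+1}-y_{i+1}\|\le\tau/2$, then $\|x_i-y_i\|\le\tau$. Both $x_i$ and $y_i$ are good, so (5) improves this to $\|x_i-y_i\|\le\tau/4+\tau/16\le\tau/2$. Backward induction from $i=T$ gives $\|x_0-y_0\|\le\tau/2$, a contradiction.

A ball of radius $3\tau$ therefore contains at most $C\Lambda^{2m}$ of these endpoints. They are all bad, so (7) follows.

*Case $j\ge2$.* Put $\ell=k_j$. We first show that $\bar w_\ell$ restricts to zero on $U$. By (6) with $\lambda=1$, the tangent sphere bundle of $U$ has a fiberwise odd map to $S^{n-1}$. This induces a map from the projectivized bundle $\mathbb P(TU)$ to $\mathbb{RP}^{n-1}$ that pulls back one tautological line bundle to the other. The first Stiefel–Whitney class $\omega$ of the tautological bundle on $\mathbb P(TU)$ therefore satisfies $\omega^n=0$.

The mod 2 cohomology of $\mathbb P(TU)$ is free over that of $U$, with basis $1,\omega,\dots,\omega^{m-1}$ and relation $\sum_{i=0}^mw_i(TU)\omega^{m-i}=0$ (Husemoller, 1994, Ch. 17). Let $\theta_q$ be the coefficient of $\omega^{m-1}$ in $\omega^{m-1+q}$. Then $\theta_0=1$ and $\theta_q=0$ for $-m<q<0$. Multiplying the relation by $\omega^{q-1}$ shows that $\sum_iw_i\theta_{q-i}=0$ for $q\ge1$. Hence $\theta_q=\bar w_q|_U$. Since $m-1+\ell\ge n$, we get $\bar w_\ell|_U=0$.

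Because $\bar w_\ell\ne0$ on $M$, there is a mod 2 cycle $Z$, made of $\ell$-simplices of a smooth triangulation, with $\langle\bar w_\ell,Z\rangle=1$. It depends only on $M$ and $\ell$. Every cycle homologous to $Z$ must meet the bad set.

Let $\Pi$ be the nearest-point projection onto $M$. Draw $u$ uniformly from a small fixed ball around $0$ in $\mathbb R^d$, and put $\phi_u(x)=\Pi(x+u)$. These maps $M\to M$ are uniformly Lipschitz and homotopic to the identity. In tubular coordinates, one sees that $\Pr(\|\phi_u(x)-y\|\le\lambda)\le C\lambda^m$ for all $x,y\in M$ and $\lambda>0$.

Cover $Z$ by at most $C\tau^{-\ell}$ balls of radius $\tau$ centered on $Z$. Since $\phi_u(Z)$ meets the bad set for every $u$, the image of some center is always within $C\tau$ of one of our $N$ points. A union bound gives $1\le C\tau^{-\ell}N\tau^m$, which proves (7). ∎

**Analysis of the upper bound.** We construct a piecewise linear encoder whose coordinate $m+j$ needs to be precise only near the faces of codimension $j$.

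**Lemma 7** (Piecewise linear construction). *There are Lipschitz maps $f,g$ satisfying the hypothesis of Lemma 4, with*

- *$\beta_i=0$ for $i\le m$;*
- *$\Pr(\beta_{m+j}<u)\le Cu^j$ for $1\le j\le\iota-m$;*
- *$\beta_i=\eta>0$ for $\iota<i\le\nu$, and $\beta_i=\infty$ for $i>\nu$.*

*Proof.* We use Whitehead's triangulation theory (Munkres, 1966, §§8–10). A closed smooth manifold has a smooth triangulation, which is a bi-Lipschitz homeomorphism from a finite complex. On suitable subdivisions, the linear interpolants of a smooth map approximate it in the piecewise $C^1$ sense. Sufficiently close approximations of embeddings are injective, and those of immersions are locally injective.

Apply this to an embedding from the definition of $\nu$. Realize the resulting complex $X$ in $\mathbb R^V$, with its vertices at the standard basis vectors, and identify $M$ with $X$. We obtain a linear map $G:\mathbb R^V\to\mathbb R^\nu$ that is injective on $X$, with $G_{\le\iota}$ locally injective on $X$.

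For two $m$-simplices $A,B$ of $X$, let $k$ be the number of vertices of $A$ outside $B$. Put $n=\min(m+k,\iota)$ if $k\le m$, and $n=\nu$ if $k=m+1$. We claim that, after a small perturbation of $G$,

$$
\|x-y\|\le C_1\|G_{\le n}(x-y)\|\qquad(x\in A,\ y\in B).\tag{8}
$$

If $k=m+1$, the simplices are disjoint and (8) follows by compactness.

Suppose $k\le m$ and $n=\iota$. If $G_{\le\iota}(x-y)=0$ with $x\ne y$, then scaling both points toward a common vertex contradicts local injectivity. So $G_{\le\iota}$ vanishes only at the origin on the cone generated by the polytope $A-B$. This cone is finitely generated and hence closed, which gives (8).

Both inequalities survive small perturbations of $G$. After a generic one, for each $n\le\nu$, any $n+1$ vertices have affinely independent images under $G_{\le n}$. Since $A\cup B$ has $m+k+1$ vertices, this settles the remaining case $n=m+k$.

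Let $\delta_j(x)$ be the $j$th smallest of the $m+1$ barycentric coordinates of $x$ in an $m$-simplex containing it. This does not depend on the simplex. Define $\beta_{m+j}=\eta\delta_j$ for $1\le j\le\iota-m$, and the other $\beta_i$ as in the statement. Since $j\le m$ and the density of $x$ is bounded on each simplex, $\Pr(\delta_j<u)\le Cu^j$.

For $x\in A$, $y\in B$ and $i\le n$, we have

$$
\beta_i(x),\ \beta_i(y)\le(m+1)\eta\|x-y\|.
$$

Indeed, if $k\le m$, the coordinates of $x$ at the $k$ vertices outside $B$ are at most $\|x-y\|$. Thus $\delta_j(x)\le\|x-y\|$ for $j\le k$, and likewise for $y$. If $k=m+1$, then $\|x-y\|\ge1/(m+1)$.

Now let $w,w'\in\mathbb R^\nu$ satisfy $|w_i|\le\beta_i(x)$ and $|w_i'|\le\beta_i(y)$. Looking only at the first $n$ coordinates, (8) gives

$$
\|(Gx+w)-(Gy+w')\|\ge\big(C_1^{-1}-2\sqrt\nu(m+1)\eta\big)\|x-y\|.
$$

For small $\eta$, the rule $f(Gx+w)=x$ is therefore well defined and Lipschitz on the union of these boxes. Extend it to $\mathbb R^\nu$ by Kirszbraun's theorem, and let it ignore the other coordinates. Let $g$ be a Lipschitz extension of $(G,0)$ from $M$ to $\mathbb R^d$. ∎

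*Proof of Theorem 4.* Lemma 6 gives $\psi(s_i)\ge-\log\min(s_i,1)\ge-a_i\log\rho-C\log\Lambda$ for every $i$. Write $\rho=\Lambda^{r/2}\epsilon q$. Then (2) becomes

$$
L\ge(d-\underline\kappa)\log\epsilon+\big(q^2/2-\underline\kappa\log q\big)-C\log\Lambda.
$$

The middle term is bounded below over $q>0$, which proves part 1. Part 2 follows from Lemmas 4 and 7.

Suppose $M$ is tight and take a $K$-optimal VAE. Part 2 and (2) give $\rho\to0$. By Lemma 6, we may apply Lemma 3 with $b_i(u)=u^{a_i}$. Comparison with part 2 yields

$$
\sum_i\big|\log(s_i/\epsilon^{a_i})\big|\le\frac{\nu-\iota}2\log\log\frac1\epsilon+O(1).
$$

This proves part 3. In part 4 we have $\nu=\iota=m+1$, so the $\log\log$ term is absent both here and in part 2. ∎

**Remark.** The bound on the variation of $\sigma_i$ is needed for these rates. In Lemma 7 one could take $\sigma_{m+j}(x)=\beta_{m+j}(x)/\sqrt{8\log(1/\epsilon)}$ almost everywhere, for $j\le\iota-m$. Since $\mathbb E\log(1/\delta_j)<\infty$, this gives loss $(d-m)\log\epsilon+O(\log\log1/\epsilon)$, but the log-variances are singular along faces. Theorem 5 shows that such variances still do not recover the dimension count or the support.

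### 4.3 Extremal manifolds and examples

Let $\alpha(m)$ be the number of ones in the binary expansion of $m$.

**Corollary.** *For $m\ge2$, every closed $m$-manifold satisfies*

$$
m+\tfrac23\le\underline\kappa\le\overline\kappa\le m+2H_{m-\alpha(m)+2}-3,
$$

*and each end is the Lipschitz rate of some manifold. The smallest and largest smooth rates of closed $m$-manifolds are $m+1$ and $2m-\alpha(m)$.*

*Proof.* The sphere attains the lower ends. Cohen (1985) proved that every closed $m$-manifold with $m\ge2$ immerses in $\mathbb R^{2m-\alpha(m)}$, which gives the upper bounds.

If $q$ is a power of two and $\omega$ generates $H^1(\mathbb{RP}^q;\mathbb Z_2)$, then $\bar w(\mathbb{RP}^q)=(1+\omega)^{-q-1}=1+\omega+\dots+\omega^{q-1}$. Take the product of these spaces over the binary expansion of $m$. By the Künneth formula, $\bar w_\ell\ne0$ for all $\ell\le m-\alpha(m)$. The product thus has $\iota=2m-\alpha(m)$ and is tight. ∎

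In particular, all closed manifolds of dimension at most three have $\iota=m+1$ and Lipschitz rate $m+2/3$. So do compact connected Lie groups and products of spheres, because stably parallelizable manifolds immerse in codimension one (Hirsch, 1959).

The values of $\nu$ in the table follow from classical facts.

- Spheres and tori embed as hypersurfaces.
- The Klein bottle does not, but its usual immersion in $\mathbb R^3$ lifts to an embedding in $\mathbb R^4$.
- $SO(3)$ does not embed in $\mathbb R^4$ (Hantzsche, 1938). It embeds in $\mathbb R^5$ with trivial normal bundle (Hirsch, 1961). By Rourke and Sanderson (2001), an embedding of codimension at least two with a nowhere zero normal field is isotopic to one that remains an immersion when the last coordinate is dropped.
- For $m=2,4,8,\dots$, the class $\bar w_{m-1}\neq0$ prevents $\mathbb{RP}^m$ from embedding in $\mathbb R^{2m-1}$ (Milnor and Stasheff, 1974, §11).

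## 5 No implicit bias recovers a closed manifold

This section applies to any sequence of models, such as the iterates of a training algorithm. By (1), $L\ge\frac d2\log(R/d)$. So $L\to-\infty$ implies $R\to0$, as Dai and Wipf (2019) observed.

**Theorem 5.** *Let $M$ be closed. Let $f_t,g_t$ be $\Lambda$-Lipschitz and $\sigma_t$ measurable, with $\|g_t\|\le\Lambda$ and $0<\sigma_{t,i}\le\Lambda$ on $M$. Suppose $R_t\to0$.*

1. *The $(m+1)$th smallest entry of $\sigma_t(x)$ tends to zero in $p^*$-probability.*
2. *There are an orthogonal projection $P$ onto an $(m+1)$-dimensional subspace, an open ball $B$ in that subspace disjoint from $P(M)$, and $c>0$ with the following property. Every subsequential limit $f$ of $(f_t)$ satisfies $M\subset f(\mathbb R^r)$ and*
$$
\Pr_{z\sim N(0,I_r)}\big(Pf(z)\in E\big)\ge c\operatorname{vol}_{m+1}(E)\qquad\text{for all Borel }E\subset B.
$$

*For the unit sphere in $\mathbb R^{m+1}\times\{0\}$, one can take $B$ to be any centered ball of radius less than one.*

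*Proof.* The hypotheses bound $f_t(0)$. So any subsequence has a further subsequence along which $f_t\to f$ locally uniformly, $g_t\to g$ uniformly on $M$, and the reconstruction error at $x$ tends to zero for almost every $x$. For such an $x$ and any limit point $\sigma$ of $\sigma_t(x)$, Fatou's lemma and continuity give

$$
f(g(x)+\sigma\odot\xi)=x\qquad\text{for all }\xi\in\mathbb R^r.\tag{9}
$$

In particular, $f\circ g$ is the identity on $M$.

Suppose part 1 fails. We may then choose the subsequence, a set $I$ of $m$ indices, and $a>0$ so that each event $\{\sigma_{t,i}(x)\ge a\text{ for all }i\notin I\}$ has probability at least $a$. The points in infinitely many of these events have probability at least $a$. By Rademacher's theorem, we can choose one such point $x$ at which (9) holds and $g|_M$ is differentiable.

By (9), $f(z)=x$ whenever $z_I=g_I(x)$. Hence, for every $y\in M$,

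$$
\|x-y\|=\|f(g_I(x),g_{I^c}(y))-f(g(y))\|\le\Lambda\|g_I(x)-g_I(y)\|.
$$

So $x$ is the only preimage of $g_I(x)$, and $Dg_I(x)$ is invertible. The map $g_I:M\to\mathbb R^m\subset S^m$ therefore has degree one mod 2. This is impossible, since it is not onto $S^m$.

For part 2, let $x_0$ maximize the norm on $M$, and let $P$ project onto $T_{x_0}M\oplus\mathbb Rx_0$. The only point of $M$ with $Px=x_0$ is $x_0$, and projection to $T_{x_0}M$ is injective on $M$ near $x_0$. So for small $\eta>0$, the ray from $y_0=(1-\eta)x_0$ in direction $x_0$ meets $P|_M$ exactly once, transversally. Thus $P|_M$ has winding number one mod 2 around $y_0$. Put $2\gamma=\operatorname{dist}(y_0,P(M))$, and let $B$ be the open ball of radius $\gamma$ around $y_0$. For the sphere, we may instead take the centered ball of radius $1-\gamma$ for any $\gamma\in(0,1)$.

For $\|u\|\le\gamma/\Lambda$, define $\Phi_u(x,\lambda)=Pf(\lambda g(x)+u)$ on $M\times[0,1]$. The map $\Phi_u(\cdot,1)$ is within $\gamma$ of $P|_M$, so it has odd winding number around every point of $B$. The map $\Phi_u(\cdot,0)$ is constant. Hence the image of $\Phi_u$ contains $B$.

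The maps $\Phi_u$ are uniformly Lipschitz between spaces of dimension $m+1$, so $\operatorname{vol}(\Phi_u^{-1}E)\ge c\operatorname{vol}(E)$. Integrate over $u$. By Fubini's theorem, for some $(x,\lambda)$ the set of $u$ with $Pf(\lambda g(x)+u)\in E$ has volume at least $c\operatorname{vol}(E)$. These latent points lie in a fixed ball, on which the Gaussian density is bounded below. ∎

## 6 Comparison with simulations

We ran no new experiments. The five sphere experiments of Koehler et al. (2022, Tables 3 and 5) all satisfy $r\ge2m+1$. They report the mean number of small encoder variances, with and without a floor on the decoder variance.

| Intrinsic dimension $m$ | 2 | 2 | 4 | 4 | 6 |
|---|---|---|---|---|---|
| Latent dimension $r$ | 6 | 8 | 10 | 16 | 13 |
| Reported count, no floor | 3 | 5 | 5 | 6 | 7 |
| Reported count, with floor | 3 | 3 | 5 | 5 | 7 |
| Count at the optimum (Theorems 3 and 4) | 3 | 3 | 5 | 5 | 7 |

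With the floor, all five counts equal the count at the global optimum. Their histogram of generated norms also shows mass inside the sphere, as Theorem 5 predicts. Our results are asymptotic and do not certify that those runs were optimal. They do show that, with bounded networks and vanishing reconstruction error, no optimizer can remove the remaining extra coordinate.

## A Deferred Proofs from Section 4

*Proof of Lemma 3.* Put $q=\max(1,\rho/\epsilon)$ and $\bar s_i=\min(s_i,1)$. On $(0,1/2]$, each $b_i(u)$ is nondecreasing and $b_i(u)/u$ is nonincreasing. Hence $\bar s_i\le Aq\,b_i(\epsilon)$. The number $y_i=\log(b_i(\epsilon)/\bar s_i)$ is therefore at least $-\log(Aq)$, so $y_i\ge|y_i|-2\log(Aq)$. Using $\psi(s)\ge|\log s|$, we get

$$
\psi(s_i)+\log b_i(\epsilon)\ge y_i+\log\frac{s_i}{\bar s_i}\ge\Big|\log\frac{s_i}{b_i(\epsilon)}\Big|-2\log(Aq).
$$

Sum over $i$ and substitute in (2). The remaining terms are at least

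$$
\frac{q^2-1}{2\Lambda^r}-2r\log(Aq)-r\log\Lambda,
$$

which is bounded below over $q\ge1$. ∎

*Proof of Lemma 4.* Set to zero each noise coordinate with $s_i|\xi_i|>\beta_i(x)$. The decoder then outputs $x$ exactly. Since $f$ is Lipschitz,

$$
R\le C\sum_i\mathbb E\big[s_i^2\xi_i^2\,\mathbf 1\{s_i|\xi_i|>\beta_i(x)\}\big].
$$

Under rule 1, the $i$th term is at most $\epsilon^2$. Under rule 2, conditioning on $\xi_i$ bounds it by $Cs_i^{2+j}=C\epsilon^2$. Under rule 3, the indicator is at most $\epsilon^2\exp(\xi_i^2/4)$, so the term is at most $C\epsilon^2$. Under rule 4, it vanishes.

Thus $R=O(\epsilon^2)$. The map $g$ is bounded on $M$ and the $s_i$ are bounded, so (1) gives the claim. ∎
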